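# Planning with Participation Constraints and Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with participation constraints, a principal controls a Markov decision process (MDP) while an agent may leave at any time. Good policies must remember what the agent has been promised. We ask how many memory states, or *tiers*, this takes. We consider acyclic MDPs of horizon $H$ in which each party's rewards along any path sum to a number in $[-1,1]$. The principal accepts a small loss $\varepsilon$, and the agent tolerates an onward utility of $-\delta$, where $0\le\delta\le\varepsilon$.

For $\delta=0$, the worst-case number of tiers is $\Theta(H/\varepsilon)$. For $\delta>0$ and $L=\lceil\log_2(1+\varepsilon/\delta)\rceil$, it is
$$\min\{H/\varepsilon,\ \sqrt{HL/\varepsilon},\ L/\varepsilon\},$$
up to constant factors and a factor $\log^2(L/\varepsilon)$ on the last term. In particular, $\tilde O(1/\varepsilon)$ tiers suffice when $\delta=\varepsilon$, whatever the horizon and the number of states. If the agent may never be demoted, the worst case over all horizons is $\Theta(L^2/\varepsilon^2)$.

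## 1 Introduction

Consider a ride-hailing company that keeps its drivers by trading favors with them. A driver accepts a bad ride today because he expects better rides later. Zhang, Cheng, and Conitzer (2022a) model this as planning in an MDP with two reward functions, one for the company (the *principal*) and one for the driver (the *agent*). The agent leaves if his expected onward utility becomes negative. Two drivers in the same state may be owed different amounts, so optimal policies depend on the history.

A company is unlikely to publish a rule that refers to a driver's entire history. It is more likely to give each driver a status, such as silver or gold, and to assign rides by state and status. Similar devices are used elsewhere:

- A crowdsourcing platform gives its better tasks to workers of higher rank.
- An employer places each worker on a pay grade, often with a rule that grades are never lowered.

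How many tiers does such a scheme need? Existing approximation schemes round the promise to the agent at every step. Their errors add up, so their number of tiers grows with the length of the relationship. In this paper we determine when this growth is necessary, and what a ban on demotions costs.

### 1.1 Our Results

All results concern acyclic MDPs in which each party's rewards along any path sum to a number in $[-1,1]$. A policy may lose $\varepsilon$ relative to the best policy with exact participation, and must keep the agent's onward utility at least $-\delta$. We take $0\le\delta\le\varepsilon$ and write $L=\lceil\log_2(1+\varepsilon/\delta)\rceil$. The lower bounds assume that $\varepsilon$ is below an absolute constant and that the horizon $H$ is at least 5.

Our main result is that any positive tolerance removes the dependence on the horizon.

- *For $\delta>0$, every such MDP has a policy with $O\big(\frac L\varepsilon\log^2\frac{2L}\varepsilon\big)$ tiers. For fixed $\varepsilon$ and $\delta$, it can be computed with a number of arithmetic operations linear in the size of the MDP.*

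Theorem 5 is the formal statement. The tolerance can be read as a cancellation fee of $\delta$, and the bound depends on it only logarithmically. We then show that the bound is nearly optimal, and cover every horizon.

- *For $\delta=0$, the worst-case number of tiers is $\Theta(H/\varepsilon)$.*
- *For $\delta>0$, it is $\min\{H/\varepsilon,\sqrt{HL/\varepsilon},L/\varepsilon\}$, up to constant factors and a factor $\log^2(L/\varepsilon)$ in either direction on the last term.*

These claims appear as Theorem 10. The first shows that the $O(H/\varepsilon)$ points per state kept by the discretization of Zhang, Cheng, and Conitzer are necessary for every policy, however it is computed.

- *For $\delta>0$, if tiers may never decrease, the worst-case number of tiers over all horizons is $\Theta(L^2/\varepsilon^2)$.*

This is Theorem 11. Up to logarithmic factors, banning demotions squares the number of tiers.

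### 1.2 Related Work

The closest work is on *planning with participation constraints*. Zhang, Cheng, and Conitzer (2022a) introduce the problem and give an FPTAS that slices each Pareto frontier with horizontal lines. The same authors later give an exact polynomial-time algorithm (2022b) and extend it to turn-taking stochastic games (2023). We borrow from these later papers the idea of evaluating a frontier along a direction and mixing two evaluations when a constraint binds. Bernasconi et al. (2023) use a grid of promises for persuasion in MDPs, with a rounding error that is multiplied by the horizon. These works are about running time. To our knowledge, they give neither a memory bound independent of both the horizon and the state space, nor lower bounds on the number of tiers beyond the failure of Markovian policies.

In the economics of *limited commitment*, it is classical that an optimal contract can be described by a welfare weight that rises when the agent's constraint binds (Harris and Holmström 1982; Thomas and Worrall 1988; Marcet and Marimon 2019). When only the agent can leave, the weight never falls. Our tiers are a discretization of this weight. Theorem 11 shows that monotonicity, which is free with unlimited memory, is expensive with limited memory.

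Our normalization comes from *horizon-free reinforcement learning* (Jiang and Agarwal 2018), and charging errors to the total variance of a run is familiar from Azar, Munos, and Kappen (2013). Chatterjee and Ibsen-Jensen (2012) study memory in finite-horizon MDPs without constraints, where it serves as a clock. Here the state may contain a clock for free. We also use the function of Takagi (1903) as a potential, a dyadic compression resembling the q-digest (Shrivastava et al. 2004), and the standard approximation of convex curves (Rote 1992).

## 2 Preliminaries

**States, actions, rewards, and transitions.** We use the model of Zhang, Cheng, and Conitzer (2022a). The states $1,\dots,n$ are in topological order, with $s_{\rm init}=1$ and $s_{\rm term}=n$. Each state has finitely many actions. Action $a$ in state $s$ leads to $s'$ with probability $P(s,a,s')$ and yields $r(s,a)=(r_A(s,a),r_P(s,a))$. Every nonterminal state has a *quit* action, which yields $(0,0)$ and leads to $s_{\rm term}$. For a utility pair $z$, we write $x(z)$ for the agent's coordinate and $y(z)$ for the principal's.

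The *horizon* is the largest number of actions on a path. The MDP is *normalized* if the rewards along every path, wherever it starts and ends, sum to a vector in $[-1,1]^2$. An MDP of horizon $H$ with rewards in $[-1,1]$ becomes normalized after division by $H$.

**Histories and policies.** Policies may be randomized and history-dependent. A policy is *$\delta$-feasible* if the agent's expected onward utility is at least $-\delta$ at every history-state pair reached with positive probability. As in the original model, this is evaluated before the current action is drawn.

Let $F_s$ be the set of utility pairs of $0$-feasible policies started at $s$, and let $\mathrm{OPT}=\max_{z\in F_{s_{\rm init}}}y(z)$. A policy is *$(\varepsilon,\delta)$-optimal* if it is $\delta$-feasible and gives the principal at least $\mathrm{OPT}-\varepsilon$.

**Definition 1 (Tiers).** *A $K$-tier policy maintains a tier in $[K]$. In state $s$ with tier $k$, it draws an action $a$ from a distribution depending on $(s,k)$. On moving to $s'$, it draws a new tier from a distribution depending on $(s,k,a,s')$. It is demotion-free if the tier never decreases.*

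Our upper bounds hold even if the agent sees his tier on arrival in each state. Our lower bounds hold even if he never sees it.

**The memory problem.** Let $K(H,\varepsilon,\delta)$ be the least $K$ such that every normalized MDP of horizon at most $H$ has an $(\varepsilon,\delta)$-optimal $K$-tier policy. Let $K^\uparrow(\varepsilon,\delta)$ be the analogous number for demotion-free policies and all horizons. Throughout, $0\le\delta\le\varepsilon\le1$, $\varepsilon>0$, and $L=\lceil\log_2(1+\varepsilon/\delta)\rceil$, with $L=\infty$ if $\delta=0$.

## 3 Computing Policies with Few Tiers

In this section we prove the upper bounds. We first give an algorithm whose guarantee does not involve the horizon, and then treat short horizons. Proofs are in Appendix A.

### 3.1 A Horizon-Free Algorithm

Assume $\delta>0$ and put $\Lambda=2^L-1\ge\varepsilon/\delta$. Let $\lambda:[0,L]\to[0,\Lambda]$ equal $2^j-1$ at each integer $j$ and be linear in between. Define
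$$\sigma_\tau(x,y)=\lambda(\tau)\,x+\Big(1-\frac{\lambda(\tau)}\Lambda\Big)y,\qquad q(x,y)=x-\frac y\Lambda-y,\qquad v=\Big(\frac1\Lambda,1\Big).$$
As $\tau$ goes from $0$ to $L$, the *score* $\sigma_\tau$ turns from the principal's objective to the agent's. The function $q$ measures position along a frontier. Note that $\sigma_\tau(v)=1$, $q(v)=-1$, and $|q|\le3$ on $[-1,1]^2$. The parameters are
$$D=\Big\lceil\log_2\frac{128L}{\varepsilon^2}\Big\rceil,\quad \gamma=2^{-D},\quad G=\gamma\mathbb Z\cap[0,L],\quad \beta=\frac\varepsilon{64},\quad \alpha=\frac\varepsilon{8DL}.$$

**Overview of Algorithm 1.** The algorithm performs backward induction for every score in the grid $G$. When a low score would give the agent too little, it promotes him by a lottery between two adjacent scores. Variant (a) keeps every score as a tier. Variant (b) keeps, in each state, only the scores around which the frontier changes appreciably.

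> **Algorithm 1.** Set $z_{n,\tau}=(0,0)$ for all $\tau\in G$. For $s=n-1,\dots,1$:
>
> 1. *Back up.* For each $\tau\in G$, let $w_\tau$ maximize $\sigma_\tau$ among the points $r(s,a)+\sum_{s'}P(s,a,s')z_{s',\tau}$. Let $a_\tau$ be the corresponding action.
> 2. *Promote.* Let $k\in G$ be least such that $x(w_\tau)\ge-\delta/2$ for all $\tau\ge k$. Set $\bar w_\tau=w_\tau$ for $\tau\ge k$. If $k>0$, put $k^-=k-\gamma$ and choose $p\in(0,1]$ so that $w^*=(1-p)w_{k^-}+pw_k$ has $x(w^*)=-\delta/2$. For $\tau<k$, set
> $$\bar w_\tau=w^*+\beta Vv,\qquad\text{where } V=p(1-p)\big(q(w_k)-q(w_{k^-})\big)^2.$$
> 3. *Select.*
>    - **(a)** Let $z_{s,\tau}$ maximize $\sigma_\tau$ over $\{\bar w_{\tau'}:\tau'\ge\tau\}$.
>    - **(b)** Let $\hat w_\tau$ maximize $\sigma_\tau$ over all the $\bar w_{\tau'}$. Call a dyadic interval $[\tau_1,\tau_2]\subseteq[0,L]$ of length $2^{-j}$, $0\le j<D$, *heavy* if $q(\hat w_{\tau_2})-q(\hat w_{\tau_1})>\alpha$. Let $R_s$ consist of the integers in $[0,L]$ and the midpoints of the heavy intervals. Let $z_{s,\tau}$ maximize $\sigma_\tau$ over $\{\hat w_{\tau'}:\tau'\in R_s\}$.

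The index $k$ exists because the quit action guarantees $x(w_L)\ge0$. The term $\beta Vv$ is a fictitious *bonus*. It influences the algorithm's choices but is never paid.

**Algorithmic insights.** A backup at a fixed score introduces no error. Errors come only from lotteries and from the thinning in variant (b). A lottery costs at most a small multiple of the variance it creates, plus a term proportional to its chance of raising the score. The total variance of a run is bounded, and so is the range of scores. Thinning merges scores along a dyadic tree, and is charged to a potential that is concave at each scale of the tree. None of these charges involves the number of steps.

**Implementing the policy.** Every point carries a plan. The plan of $w_\tau$ plays $a_\tau$ and then follows the plan of $z_{s',\tau}$ in the next state $s'$. For $\tau<k$, the plan of $\bar w_\tau$ follows that of $w_k$ with probability $p$ and that of $w_{k^-}$ otherwise. A point obtained by copying or selecting inherits its plan. The output policy is the plan of $z_{1,0}$.

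In variant (a), the tier is $\tau$. It never decreases, since a selected index is at least $\tau$, and an index below $k$ is at most $k^-$. In variant (b), the tier in state $s$ is the rank in $R_s$ of the index that supplied $z_{s,\tau}$.

**Correctness of Algorithm 1.** The first lemma bounds the cost of one rounding.

**Lemma 2.** *Let $\tau_1<\tau_2$, and let $z,z'$ satisfy $\sigma_{\tau_1}(z)\ge\sigma_{\tau_1}(z')$.*

1. *If also $\sigma_{\tau_2}(z')\ge\sigma_{\tau_2}(z)$, then $q(z')\ge q(z)$.*
2. *If $\tau_1,\tau_2\in[j,j+1]$ for an integer $j$, $p\in[0,1]$, and $\tau=(1-p)\tau_1+p\tau_2$, then*
$$(1-p)\sigma_{\tau_1}(z)+p\sigma_{\tau_2}(z')\le\sigma_\tau\big((1-p)z+pz'\big)+p(1-p)(\tau_2-\tau_1)\,|q(z')-q(z)|.$$

The second shows that the bonuses stay small.

**Lemma 3.** *In a normalized MDP, each point $z$ that carries a plan equals $u+bv$, where $u$ is the true utility pair of the plan and $0\le b\le\varepsilon/2$. Moreover, $|q(z)|\le7/2$.*

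The third bounds the loss by the potential
$$\varphi(\tau)=\frac{\varepsilon}{4L}(L-\tau)+\alpha\sum_{j=0}^{D-1}\operatorname{dist}(\tau,2^{-j}\mathbb Z).$$

**Lemma 4.** *In a normalized MDP, both variants satisfy $\sigma_\tau(z)\le\sigma_\tau(z_{s,\tau})+\varphi(\tau)$ for all states $s$, all $z\in F_s$, and all $\tau\in G$.*

Together these give our main upper bound.

**Theorem 5.** *Let $0<\delta\le\varepsilon\le1$. On every normalized MDP, Algorithm 1 returns an $(\varepsilon,\delta)$-optimal policy. In variant (a), it is demotion-free and has $O(L^2/\varepsilon^2)$ tiers. In variant (b), it has $O\big(\frac L\varepsilon\log^2\frac{2L}\varepsilon\big)$ tiers. Both variants use $E\cdot\mathrm{poly}(L/\varepsilon)$ arithmetic operations, where $E$ is the number of positive transition probabilities.*

### 3.2 Achieving Fewer Tiers with Short Horizons

When $H$ is small, one can afford an error of $\varepsilon/H$ at every step. The first bound below is the slicing argument of Zhang, Cheng, and Conitzer (2022a). The second uses the tolerance to approximate each frontier more economically.

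**Proposition 6.** *$K(H,\varepsilon,\delta)\le2H/\varepsilon+1$. If $\delta>0$, then also $K(H,\varepsilon,\delta)=O\big(L+\sqrt{HL/\varepsilon}\big)$.*

## 4 Lower Bounds: Advances and Clawbacks

In this section we derive all the lower bounds from one family of MDPs. In each round the agent receives an advance, which is then taken back. He accepts the clawback only if the future makes up for it. The state then forgets the size of the advance, so the policy must remember it. Overcompensating is costly because it raises the next advance. Proofs are in Appendix B.

**The setup.** The parameters are integers $T,N\ge1$, a rate $\eta\in(0,1]$, and a random *step* $\xi\in[N]$ with mean $m$ and $T\,\mathbb E[\xi^2]\le N^2/8$. Put $M=14N$ and $\theta=\mathbb E[e^{-\eta\xi}]$, and define
$$X_t(i)=\frac{\theta^t-e^{-\eta i}}{4\eta M},\qquad Y_t(i)=1-\frac{i-tm}M,\qquad W_t=\{i\in\mathbb Z:N\le i-tm\le6N\}.$$
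Besides quitting, the following actions are available.

- From $s_{\rm init}$, move with no reward to $\mathsf{adv}_{0,i}$, where the *level* $i$ is uniform on $\{3N+1,\dots,4N\}$.
- In $\mathsf{adv}_{t,i}$ with $t<T$ and $i\in W_t$, collect $(X_t(i),0)$ and move to $\mathsf{claw}_{t,i}$. In any other $\mathsf{adv}_{t,i}$, collect $(X_t(i),Y_t(i))$ and terminate.
- In $\mathsf{claw}_{t,i}$, collect $(-X_t(i),0)$ and move to $\mathsf{hub}_t$.
- In $\mathsf{hub}_t$, choose $a\in W_t$, collect $((1-\theta)X_t(a),0)$, and move to $\mathsf{adv}_{t+1,a+\xi}$ for a fresh copy of $\xi$.

Only reachable states are included. Let $\rho\le T$ be the number of non-quit hub actions in a run, let $a_0,\dots,a_{\rho-1}$ be these actions, and let $I_0,\dots,I_\rho$ be the levels. Thus $I_{t+1}=a_t+\xi_{t+1}$. We draw $I_0,\xi_1,\dots,\xi_T$ in advance, so they are defined on every run.

**Lemma 7.** *This MDP is normalized and has horizon at most $3T+2$. The policy that always plays $a_t=I_t$ is $0$-feasible, and $\mathrm{OPT}\ge\mathbb E[Y_0(I_0)]$.*

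### 4.1 The Cost of Forgetting

We compare an arbitrary run with the undisturbed walk $Z_t=I_0+\xi_1+\dots+\xi_t$. For $t\le\rho$, let $J_t=\max_{t'\le t}I_{t'}$. For $t<\rho$, the *deviation* in round $t$ is
$$e_t=J_{t+1}-J_t-\xi_{t+1}=\max\{-\xi_{t+1},\,a_t-J_t\}.$$
It is a nonzero integer whenever $a_t\ne J_t$. The total deviation
$$\Delta=\sum_{t<\rho}|e_t|+|I_\rho-J_\rho|$$
satisfies $\Delta\ge|I_\rho-Z_\rho|$. Put $j^*=6N+2Tm$.

**Lemma 8.** *Suppose $\eta j^*\le L/3$. Every $(\varepsilon,\delta)$-optimal policy satisfies the following.*

1. $\mathbb E[\Delta]\le378\,\varepsilon N/\eta$.
2. $\Pr[\rho<T]\le18\varepsilon+\frac18+\Pr[|I_\rho-Z_\rho|\ge N]$.
3. *If $\xi\le2$ always and $\eta N\le1$, then* $\Pr[|I_\rho-Z_\rho|\ge N]\le378\,\varepsilon/(\eta N)$.

### 4.2 Counting Tiers

A policy with few tiers might use small deviations to confine the level to a few clusters. To prevent this, we use steps with jumps at all scales. Let $d_{\rm TV}$ denote the total variation distance between laws.

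**Lemma 9.** *For every $T\ge1$ there is a step $\xi\in[T]$ with $m\le2(1+\ln T)^2$ and $\mathbb E[\xi^2]\le13T$, whose $l$-fold independent sums $S_l$ satisfy $\sum_{l=0}^{T-1}d_{\rm TV}(S_l,S_l+1)\le6$.*

With these steps, a policy whose number of tiers is a small fraction of $N$ must deviate by $\Omega(1)$ per round on average. This gives the following theorem.

**Theorem 10.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $H\ge5$ and $0<\delta\le\varepsilon\le\varepsilon_0$,*
$$c\min\Big\{\frac H\varepsilon,\sqrt{\frac{HL}\varepsilon},\frac{L}{\varepsilon\log^2(L/\varepsilon)}\Big\}\le K(H,\varepsilon,\delta)\le C\min\Big\{\frac H\varepsilon,\sqrt{\frac{HL}\varepsilon},\frac{L\log^2(L/\varepsilon)}{\varepsilon}\Big\}.$$
*For the same $H$ and $\varepsilon$, $cH/\varepsilon\le K(H,\varepsilon,0)\le CH/\varepsilon$.*

**Policies without demotions.** A demotion-free policy changes tier fewer than $K$ times, so it cannot react to many more than $K$ coin flips. A walk of that length needs only about $\sqrt K$ levels, which is the source of the quadratic gap.

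**Theorem 11.** *There is an absolute constant $\varepsilon_0>0$ such that $K^\uparrow(\varepsilon,\delta)=\Theta(L^2/\varepsilon^2)$ for $0<\delta\le\varepsilon\le\varepsilon_0$.*

## 5 Future Directions

For long horizons, the bounds in Theorem 10 differ by a factor of $\log^4(L/\varepsilon)$. What is the exact order? How does the demotion-free bound depend on $H$ when the horizon is short? It would also be interesting to know whether our bounds hold for stationary policies in discounted MDPs with cycles, where the state provides no clock.

## References

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).

Bernasconi, M.; Castiglioni, M.; Marchesi, A.; and Mutti, M. 2023. Persuading farsighted receivers in MDPs: The power of honesty. arXiv:2306.12221.

Chatterjee, K.; and Ibsen-Jensen, R. 2012. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.

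Harris, M.; and Holmström, B. 1982. A theory of wage dynamics. *Review of Economic Studies*, 49(3).

Jiang, N.; and Agarwal, A. 2018. Open problem: The dependence of sample complexity lower bounds on planning horizon. In *COLT*.

Marcet, A.; and Marimon, R. 2019. Recursive contracts. *Econometrica*, 87(5).

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48.

Shrivastava, N.; Buragohain, C.; Agrawal, D.; and Suri, S. 2004. Medians and beyond: New aggregation techniques for sensor networks. In *SenSys*.

Takagi, T. 1903. A simple example of the continuous function without derivative. *Proceedings of the Physico-Mathematical Society of Japan*, 1.

Thomas, J.; and Worrall, T. 1988. Self-enforcing wage contracts. *Review of Economic Studies*, 55(4).

Zhang, H.; Cheng, Y.; and Conitzer, V. 2022a. Planning with participation constraints. In *AAAI*.

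Zhang, H.; Cheng, Y.; and Conitzer, V. 2022b. Efficient algorithms for planning with participation constraints. In *EC*. arXiv:2205.07767.

Zhang, H.; Cheng, Y.; and Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. In *EC*. arXiv:2412.16934.

## A Proofs for Section 3

**Proof of Lemma 2.** Write $z'-z=(d_x,d_y)$ and $g=d_x-d_y/\Lambda$, so that $\sigma_\tau(z'-z)=d_y+\lambda(\tau)g$. The hypothesis says $d_y+\lambda(\tau_1)g\le0$. Hence
$$q(z')-q(z)=g-d_y\ge(1+\lambda(\tau_1))\,g.\tag{1}$$
In part 1, the two hypotheses give $(\lambda(\tau_2)-\lambda(\tau_1))g\ge0$. So $g\ge0$, and (1) applies.

In part 2, $\sigma_\tau=(1-p)\sigma_{\tau_1}+p\sigma_{\tau_2}$. The left side minus the first term on the right therefore equals $p(1-p)(\lambda(\tau_2)-\lambda(\tau_1))g$. If $g\le0$ we are done. Otherwise, combine (1) with
$$\lambda(\tau_2)-\lambda(\tau_1)=2^j(\tau_2-\tau_1)\le(1+\lambda(\tau_1))(\tau_2-\tau_1).\qquad∎$$

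**Proof of Lemma 3.** By construction, $z=u+bv$ for some $b\ge0$. We show by induction that, for a point $z$ at state $s$,
$$b\le2\beta\big(16-q(r_0+z)^2\big)\tag{2}$$
whenever $r_0$ is the reward sum of a path ending in $s$, possibly the empty path.

Inequality (2) implies $b\le32\beta=\varepsilon/2$. The vector $r_0+u$ is an average of path sums, so $|q(r_0+u)|\le3$. Thus (2) also implies $|q(r_0+z)|\le7/2$, and the lemma follows by taking $r_0=0$.

At $s_{\rm term}$, (2) holds because $b=0$ and $|q(r_0)|\le3$. For $w_\tau$, apply (2) at each successor with $r_0+r(s,a_\tau)$ and use the concavity of $16-q^2$. Copying and selecting preserve (2).

It remains to treat a lottery. Let $Q=q(r_0+w^*)$. Since $w_{k^-}$ and $w_k$ satisfy (2), we have $|Q|\le7/2$ and $V\le49/4$, and so
$$\beta V\le\varepsilon/5.\tag{3}$$
The mean of $q(r_0+w)^2$ over the two outcomes of the lottery is $Q^2+V$. Therefore
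$$b\le2\beta(16-Q^2-V)+\beta V=2\beta(16-Q^2-V/2).$$
Finally, $q(r_0+\bar w_\tau)^2=(Q-\beta V)^2\le Q^2+8\beta V\le Q^2+V/2$. This proves (2). ∎

**Proof of Lemma 4.** We start with two observations. First, $\varphi(0)=\varepsilon/4$, $\varphi(L)=0$, and every slope of $\varphi$ is at most
$$\alpha D-\frac\varepsilon{4L}=-\frac\varepsilon{8L}\le-\frac\gamma{4\beta}.\tag{4}$$
Second, both variants satisfy $\sigma_\tau(z_{s,\tau})\ge\sigma_\tau(z_{s,\tau'})$ for $\tau'\ge\tau$, because $z_{s,\tau'}$ is among the options for $z_{s,\tau}$. Applying this at the successors of $s$ gives
$$\sigma_\tau(w_\tau)\ge\sigma_\tau(w_{\tau'})\quad\text{for }\tau'\ge\tau.\tag{5}$$

We now use backward induction on $s$. The terminal case holds since $\varphi\ge0$. Fix $z\in F_s$.

*Step 1.* The point $z$ is a convex combination of points $r(s,a)+\sum_{s'}P(s,a,s')z'_{a,s'}$ with $z'_{a,s'}\in F_{s'}$. By induction, $\sigma_\tau(z)\le\sigma_\tau(w_\tau)+\varphi(\tau)$ for all $\tau\in G$.

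*Step 2.* We show that the same inequality holds with $\bar w_\tau$ in place of $w_\tau$. Only $\tau<k$ needs proof. Put $\bar\tau=k^-+p\gamma$ and $d=|q(w_k)-q(w_{k^-})|$. Average Step 1 at $k^-$ and $k$, and apply Lemma 2, which (5) permits. Using (4) and $\tau\le k^-$, we get
$$\sigma_{\bar\tau}(z)\le\sigma_{\bar\tau}(w^*)+p(1-p)\gamma d+\varphi(\tau)-\frac{p\gamma^2}{4\beta}.$$
Since $\gamma d\le\beta d^2+\gamma^2/(4\beta)$, the right side is at most
$$\sigma_{\bar\tau}(w^*)+\beta V+\varphi(\tau)=\sigma_{\bar\tau}(\bar w_\tau)+\varphi(\tau).$$
So the vector $f=z-\bar w_\tau-\varphi(\tau)v$ has $\sigma_{\bar\tau}(f)\le0$. From $x(z)\ge0$, (3), and $\varepsilon/\Lambda\le\delta$, we obtain
$$x(f)\ge\frac\delta2-\frac{\varepsilon/5+\varepsilon/4}\Lambda>0.$$
The coefficients of $\sigma_{\bar\tau}$ are nonnegative and not both zero, so $y(f)\le0$. Then $x(f)-y(f)/\Lambda>0$, which means that the score of $f$ increases with its index. Hence $\sigma_\tau(f)\le\sigma_{\bar\tau}(f)\le0$, as required.

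*Step 3.* Selecting a maximizer only raises the score. This finishes variant (a). In variant (b), it proves the inequality for every $\hat w_\tau$, and hence for $z_{s,\tau}$ when $\tau\in R_s$.

Let $\tau\in G\setminus R_s$. Start with the unit interval containing $\tau$. While the current interval is heavy, its midpoint lies in $R_s$ and so differs from $\tau$; pass to the half containing $\tau$. An interval with grid endpoints and a grid point in its interior has length at least $2\gamma$. So we stop at a non-heavy interval $[\tau_1,\tau_2]$ of length $2^{-j}$, with $j<D$ and both endpoints in $R_s$.

Write $\tau=(1-p)\tau_1+p\tau_2$. By Lemma 2, $0\le q(\hat w_{\tau_2})-q(\hat w_{\tau_1})\le\alpha$. Both points are options for $z_{s,\tau}$, so Lemma 2 also gives
$$\sigma_\tau(z)\le\sigma_\tau(z_{s,\tau})+\alpha\,p(1-p)2^{-j}+(1-p)\varphi(\tau_1)+p\varphi(\tau_2).$$
In the definition of $\varphi$, the first term and the summands of index below $j$ are affine on $[\tau_1,\tau_2]$. The other summands vanish at both endpoints and are nonnegative. Therefore
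$$\varphi(\tau)-(1-p)\varphi(\tau_1)-p\varphi(\tau_2)\ge\alpha\operatorname{dist}(\tau,2^{-j}\mathbb Z)\ge\alpha\,p(1-p)2^{-j}.$$
This completes the induction. ∎

**Proof of Theorem 5.** Every $z_{s,\tau}$ has $x(z_{s,\tau})\ge-\delta/2$. By Lemma 3, its plan gives the agent at least $-\delta/2-\varepsilon/(2\Lambda)\ge-\delta$. So the policy is $\delta$-feasible, even conditional on the tier. Since $\sigma_0=y$, Lemmas 3 and 4 show that the principal receives at least $\mathrm{OPT}-\varepsilon/4-\varepsilon/2$.

Variant (a) has $|G|\le256L^2/\varepsilon^2+1$ tiers. In variant (b), $q(\hat w_\tau)$ is nondecreasing in $\tau$ by Lemma 2, and lies in $[-7/2,7/2]$ by Lemma 3. So there are at most $7/\alpha$ heavy intervals of each length, and
$$|R_s|\le L+1+7D/\alpha=L+1+56LD^2/\varepsilon.$$
A direct implementation uses $O(E|G|+n|G|^2)$ operations. ∎

**Proof of Proposition 6.** Let $v'=(0,1)$ for the first bound and $v'=v$ for the second. We build finite sets $M_s$ backward from $M_n=\{(0,0)\}$. Put
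$$C_s=\operatorname{conv}\bigcup_a\Big(r(s,a)+\sum_{s'}P(s,a,s')\operatorname{conv}M_{s'}\Big)\ \cap\ \{x\ge-\delta\}.$$
This polygon contains the origin. Each of its points is realized by a lottery over actions and elements of the sets $M_{s'}$, so $C_s\subseteq[-1,1]^2$. We will choose $M_s\subseteq C_s$ so that
$$\text{for all }z\in C_s,\quad z-\tfrac\varepsilon Hv'\ \text{ is coordinatewise at most some point of }\operatorname{conv}M_s.\tag{6}$$
The elements of $M_s$ serve as the tiers in state $s$, and the resulting policy is $\delta$-feasible.

Let $h(s)$ be the horizon from $s$. We claim that, for $z\in F_s$, the point $z-h(s)\frac\varepsilon Hv'$ is dominated by a point of $\operatorname{conv}M_s$. By induction, $z-(h(s)-1)\frac\varepsilon Hv'$ is dominated by a point of the convex hull in the definition of $C_s$. That point has $x\ge-\varepsilon x(v')\ge-\delta$, so it lies in $C_s$, and (6) proves the claim. Starting from the highest point of $M_1$ thus loses at most $\varepsilon$.

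For the first bound, take a rightmost point of $C_s\cap\{y\ge y_0\}$ for each $y_0\in(-1+\frac\varepsilon H\mathbb Z)\cap[-1,1]$ for which this set is nonempty. These points satisfy (6).

For the second, consider the pairs $(\tau,z)$ in which $z$ maximizes $\sigma_\tau$ over $C_s$. They form a polygonal path along which $\tau$ and $q(z)$ are nondecreasing. Let $d=\lceil\sqrt{2HL/\varepsilon}\rceil$. Mark one pair for each value of $\tau$ that is an integer or a multiple of $L/d$, and one for each attained value of $q$ that is a multiple of $6/d$. Let $M_s$ consist of the $O(L+d)$ marked points.

Consecutive marks lie in one unit interval of $\tau$. They differ by at most $L/d$ in $\tau$ and at most $6/d$ in $q$. By Lemma 2, for every $\tau\in[0,L]$,
$$\max_{C_s}\sigma_\tau\le\max_{M_s}\sigma_\tau+\frac{6L}{4d^2}\le\max_{M_s}\sigma_\tau+\frac\varepsilon H.$$
Every nonnegative linear functional is a multiple of some $\sigma_\tau$, and $\sigma_\tau(v)=1$. So (6) follows by separation. ∎

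## B Proofs for Section 4

**Proof of Lemma 7.** The horizon is clear. Since $1\le\xi\le N$, every $\mathsf{adv}_{t,i}$ has $0\le i-tm\le7N$. Hence $Y_t(i)\in[1/2,1]$, and the principal is rewarded at most once.

Jensen's inequality gives $\theta\ge e^{-\eta m}$, so $X_t(i)\ge0$. Also $-\ln\theta\ge1-\theta\ge\eta m-\eta^2\mathbb E[\xi^2]/2$. Therefore
$$1-\theta^{-t}e^{-\eta i}\le\min\{1,\ \eta M+(\eta M)^2/2\}\le2\eta M,$$
which gives $X_t(i)\le\theta^t/2$. The hub rewards on a path are thus nonnegative and sum to at most $1/2$. Advances and clawbacks cancel in pairs, except for at most one clawback at the start of the path and one advance at its end. So the MDP is normalized.

The definitions give
$$\mathbb E[X_{t+1}(a+\xi)]=\theta X_t(a),\qquad\mathbb E[Y_{t+1}(a+\xi)]=Y_t(a).\tag{7}$$
Under the policy $a_t=I_t$, backward induction with (7) shows that the agent's onward utility is $X_t(I_t)\ge0$ at each advance and each hub, and $0$ at each clawback. The principal receives $\mathbb E[Y_0(I_0)]$. ∎

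**Proof of Lemma 8.** Define
$$\Psi(d)=\frac{e^{-\eta d}-1+\eta d}{\eta M}.$$
This function is convex and nonnegative, with $\Psi(0)=0$ and $\Psi(d)\ge\eta d^2/(3M)$ for $\eta|d|\le1$. So on the integers, each unit step away from $0$ raises $\Psi$ by at least $\kappa=\eta/(42N)$.

Let $j_0\le j_1\le\dots\le j^*$ be random variables defined for the rounds whose clawback is reached, with $j_t$ determined by the history up to the clawback of round $t$. We first show that
$$\tfrac12\Pr[\text{quit}]+\mathbb E\sum_{t<\rho}\big(\Psi(a_t-j_t)-\Psi(I_t-j_t)\big)\le9\varepsilon.\tag{8}$$

The principal's total reward is at most $Y_\rho(I_\rho)-\frac12\mathbf 1[\text{quit}]$. By (7), Lemma 7, and $\varepsilon$-optimality,
$$\tfrac12\Pr[\text{quit}]+\mathbb E\sum_{t<\rho}\frac{a_t-I_t}M\le\varepsilon.\tag{9}$$

Let $U_t$ be the agent's total reward from his arrival at the clawback of round $t$ until his arrival at the next clawback, or until the run ends. If $t<\rho$, then
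$$U_t\le-X_t(I_t)+(1-\theta)X_t(a_t)+X_{t+1}(I_{t+1}).$$
Given the run up to $a_t$, the right side has mean $X_t(a_t)-X_t(I_t)$. If the clawback of round $\rho$ is reached, the policy quits in that round, and $U_\rho\le0$.

Put $\mu_t=4e^{\eta j_t}$ and $\mu_{-1}=0$. At the clawback of round $t$, feasibility says that $\sum_{t'\ge t}U_{t'}$ has conditional mean at least $-\delta$. Multiply by $\mu_t-\mu_{t-1}\ge0$, take expectations, and sum over $t$. This yields
$$\mathbb E\sum_{t<\rho}\mu_t\big(X_t(a_t)-X_t(I_t)\big)\ge-4\delta e^{\eta j^*}\ge-8\varepsilon.\tag{10}$$
The last step is trivial for $\delta=0$. Otherwise it follows from $e^{L/3}\le1+\varepsilon/\delta$ and $\delta\le\varepsilon$. Subtracting (10) from (9) gives (8), because
$$\frac{a-i}M-4e^{\eta j}\big(X_t(a)-X_t(i)\big)=\Psi(a-j)-\Psi(i-j).$$

*Part 1.* Take $j_t=J_t$, which is at most $6N+Tm$ at a clawback. Put $d_t=a_t-J_t$. Then $I_0=J_0$ and $I_{t+1}-J_{t+1}=\min\{d_t+\xi_{t+1},0\}$. So the sum in (8) equals
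$$\sum_{t<\rho}\Big(\Psi(d_t)-\Psi\big(\min\{d_t+\xi_{t+1},0\}\big)\Big)+\Psi(I_\rho-J_\rho).$$
In the $t$-th summand, the second argument is reached from the first by $|e_t|$ unit steps toward $0$. The whole expression is therefore at least $\kappa\Delta$. This proves part 1, and also $\Pr[\text{quit}]\le18\varepsilon$.

*Part 2.* By Kolmogorov's maximal inequality, with probability at least $7/8$ we have $|Z_t-Z_0-tm|<N$ for all $t\le T$. On this event, $2N<Z_t-tm<5N$. If $\rho<T$ and the policy has not quit, then $I_\rho\notin W_\rho$, and so $|I_\rho-Z_\rho|\ge N$.

*Part 3.* Take $j_t=Z_t$, which is at most $4N+2T\le j^*$. Since $a_t-Z_t=I_{t+1}-Z_{t+1}$, the sum in (8) telescopes to $\Psi(I_\rho-Z_\rho)$. Apply Markov's inequality with $\Psi(\pm N)\ge\eta N/42$. ∎

**Proof of Lemma 9.** Let $\ell=1+\ln T$, let $U$ be uniform on $(0,1)$, and put
$$\omega=\min\big\{T,\ \lceil\ell/U\rceil,\ \lceil T^{1/3}U^{-2/3}\rceil\big\}.$$
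Let $\xi$ be uniform on $[\omega]$. Splitting the expectations at $U=1/T$ gives
$$\mathbb E[\omega]\le2+\ell\ln T\le2\ell^2,\qquad\mathbb E[\omega^2]\le T+4T^{2/3}\int_{1/T}^1u^{-4/3}\,du\le13T.$$

For $l\ge1$, condition on $\omega_1,\dots,\omega_l$ and apply the shift to the summand with the largest $\omega_i$. This shows that $d_{\rm TV}(S_l,S_l+1)\le\mathbb E[1/\max_i\omega_i]$. The minimum of $l$ uniform variables has mean $1/(l+1)$, so Jensen's inequality gives
$$d_{\rm TV}(S_l,S_l+1)\le\frac1T+\frac1{\ell(l+1)}+T^{-1/3}(l+1)^{-2/3}.$$
These bounds sum over $1\le l<T$ to at most $1+1+3$. The term $l=0$ equals $1$. ∎

For the last two proofs, extend each run by setting $e_t=0$ and $J_{t+1}=J_t+\xi_{t+1}$ for $t\ge\rho$. For each hub $t$ and tier $k$, draw independently in advance the action $A_{t,k}$ that the policy would play there. We assume $\varepsilon_0\le1/144$, so that $18\varepsilon\le1/8$.

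**Proof of Theorem 10.** The upper bounds follow from Theorem 5 and Proposition 6. For the middle term, note that either $L\le\sqrt{HL/\varepsilon}$ or $H/\varepsilon\le\sqrt{HL/\varepsilon}$.

For the lower bounds, let $K=K(H,\varepsilon,\delta)$. Take
$$N=11K,\qquad T=\min\{K,\lfloor(H-2)/3\rfloor\},\qquad\eta=\min\{1,L/(3j^*)\},$$
and the step from Lemma 9. Then $T\,\mathbb E[\xi^2]\le13T^2\le N^2/8$, and the horizon is at most $H$. Fix an $(\varepsilon,\delta)$-optimal $K$-tier policy.

We first show that the law of $J_t$ stays close to that of $Z_t$. For $0\le i\le t$, let $B_i=J_i+\xi_{i+1}+\dots+\xi_t$. Then $B_0=Z_t$, $B_t=J_t$, and $B_{i+1}=B_i+e_i$. The sum $\xi_{i+2}+\dots+\xi_t$ is independent of $(J_i,\xi_{i+1},e_i)$. Hence
$$d_{\rm TV}(B_i,B_{i+1})\le\mathbb E|e_i|\cdot d_{\rm TV}(S_{t-i-1},S_{t-i-1}+1).$$
Summing over $i$ and $t$ and applying Lemma 9 gives
$$\sum_{t<T}d_{\rm TV}(J_t,Z_t)\le6\,\mathbb E[\Delta].\tag{11}$$

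If $t<\rho$ and $a_t=J_t$, then $J_t\in\{A_{t,1},\dots,A_{t,K}\}$. This set is independent of $J_t$, and $Z_t$ takes each value with probability at most $1/N$. So the event has probability at most $K/N+d_{\rm TV}(J_t,Z_t)$. The number of rounds $t<\rho$ with $a_t\ne J_t$ is at most $\Delta$. With (11), this yields
$$\mathbb E[\rho]\le T/11+7\,\mathbb E[\Delta].$$
On the other hand, part 2 of Lemma 8 and Markov's inequality give
$$\mathbb E[\rho]\ge T\big(3/4-\mathbb E[\Delta]/N\big)\ge3T/4-\mathbb E[\Delta].$$
Thus $\mathbb E[\Delta]\ge T/16$. By part 1 of Lemma 8, $\varepsilon=\Omega(\eta T/K)$. Since $j^*\le66K+4T(1+\ln K)^2$, we conclude that
$$\varepsilon=\Omega\Big(\min\Big\{\frac TK,\ \frac{LT}{K^2},\ \frac L{K(1+\ln K)^2}\Big\}\Big).\tag{12}$$

Suppose $T=K$. The first term in (12) is then $1$, so it cannot be the minimum when $\varepsilon_0$ is small. The second term is at least the third. Hence $K(1+\ln K)^2=\Omega(L/\varepsilon)$, which gives $K=\Omega\big(L/(\varepsilon\log^2(L/\varepsilon))\big)$.

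Otherwise $T\ge H/7$, and the three terms in (12) give the three terms of the claimed minimum.

For $\delta=0$ we have $\eta=1$, and only the first term in (12) is present. This excludes $T=K$ and gives $K=\Omega(H/\varepsilon)$. ∎

**Proof of Theorem 11.** The upper bound is variant (a) of Theorem 5. For the lower bound, let $K=K^\uparrow(\varepsilon,\delta)$. Take $\xi$ uniform on $\{1,2\}$ and
$$T=16K+1,\qquad N=\lceil\sqrt{20T}\rceil,\qquad\eta=\min\{1/N,\ L/(3j^*)\}.$$
Then $T\,\mathbb E[\xi^2]\le N^2/8$, $N=\Theta(\sqrt K)$, and $j^*=O(K)$. Fix an $(\varepsilon,\delta)$-optimal demotion-free $K$-tier policy. We show that $\varepsilon=\Omega(\eta\sqrt K)$.

If $\Pr[|I_\rho-Z_\rho|\ge N]\ge1/8$, this follows from part 3 of Lemma 8. Otherwise, part 2 gives $\Pr[\rho<T]\le3/8$.

Let $k_t$ be the tier on arrival at $\mathsf{hub}_t$, with $k_t=1$ if that hub is not reached. Call a round $1\le t<T$ *surprising* if
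$$A_{t,k_{t-1}}\ne J_{t-1}+\xi_t.$$
The step $\xi_t$ is independent of the other variables in this condition, so each round is surprising with probability at least $1/2$. The expected number of surprising rounds, counted only on runs with $\rho=T$, is therefore at least $(T-1)(\frac12-\frac38)=2K$.

Consider a surprising round of a run with $\rho=T$. If $k_t=k_{t-1}$ and $e_{t-1}=0$, then $a_t\ne J_t$, and so $e_t\ne0$. The tier changes fewer than $K$ times, so such a run has at most $K+2\Delta$ surprising rounds. Hence $\mathbb E[\Delta]\ge K/2$, and part 1 of Lemma 8 gives $\varepsilon=\Omega(\eta K/N)=\Omega(\eta\sqrt K)$.

By the choice of $\eta$, this means $\varepsilon=\Omega(\min\{1,L/\sqrt K\})$. For small $\varepsilon_0$, it follows that $K=\Omega(L^2/\varepsilon^2)$. ∎
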